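# Sharp Bias Bounds for the Good-Turing Estimator on Markov Chains of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chandra, Thangaraj and Rajaraman bounded the bias of the Good-Turing (GT) estimator of missing mass on rank-2 Markov chains using the spectral gap $\beta$, a threshold and an occupancy tail probability. We remove the threshold, the tail probability and the restriction on the rank. For $n$ samples of a stationary irreducible chain of rank $r$ with eigenvalues $1,\lambda_2,\ldots,\lambda_r$, the bias is $O((\kappa+1/\beta)/n)$, where $\kappa=\sum_{i=2}^r 1/(1-\lambda_i)$. The worst-case absolute bias is asymptotic to $2(r-1)/(en\beta)$ as $\beta\to0$ and $r/(n\beta)\to0$. These results follow from an explicit approximation to the bias that holds for every finite irreducible chain. The mean-squared error is also $O((\kappa+1/\beta)/n)$. In rank 2, this improves the known rate $1/(n\beta^5)$ for the GT estimator to $1/(n\beta)$, the order of the minimax lower bound.

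## I. INTRODUCTION

### A. Preliminaries

Let $P$ be an irreducible transition probability matrix (t.p.m.) on $\mathcal X=\{1,\ldots,K\}$, with stationary distribution $\pi$. Let $X_0,X_1,\ldots$ be the stationary chain, of which $X^n=(X_1,\ldots,X_n)$ is observed. Write $F_x$ for the number of visits of $X^n$ to $x$, and $\phi_1$ for the number of states with $F_x=1$. With $I(\cdot)$ denoting an indicator, the missing mass and its GT estimator [1] are
$$M_0\triangleq\sum_{x}\pi_xI(F_x=0),\qquad G_0\triangleq\frac{\phi_1}{n}.$$
We study the bias $b_n\triangleq E[G_0-M_0]$ and the mean-squared error (MSE) $E[(G_0-M_0)^2]$.

Inner products, adjoints, the operator norm $\|\cdot\|$ and the Hilbert-Schmidt norm $\|\cdot\|_{\rm HS}$ refer to $L_2(\pi)$. Let $\Pi$ be the matrix whose rows all equal $\pi$, and put
$$T\triangleq P-\Pi,\qquad Z\triangleq(I-T)^{-1},\qquad Y\triangleq Z-I=TZ.$$
Here $Z$ is the fundamental matrix of Kemeny and Snell [2]. It exists for periodic chains too.

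The letter $C$ denotes a universal constant that may change from line to line, and the constants in $O(\cdot)$ are also universal. Remainders are expressed through
$$\omega(\rho)\triangleq\rho^2\ln^2(e+1/\rho).$$
This function is increasing. It satisfies $\omega(c\rho)\le c^2\omega(\rho)$ for $c\ge1$, and $\omega(\rho)\le C\rho$ for $\rho\le1$.

## II. PRIOR WORK AND PROBLEM SETTING

For iid samples, the bias and the MSE of $G_0$ are $O(1/n)$ [3], [4]. The study of the bias on Markov samples began in [5]. Our starting point is Theorem 1 of Chandra, Thangaraj and Rajaraman [6]. For a rank-2 t.p.m. with spectral gap $\beta$, and for $1/n<\delta\le\beta/5$, it states that
$$|b_n|\le\frac\delta\beta\Big(c_1+\frac{c_2}{n\beta}\Big)+2\max_{x:\,\pi_x>\delta,\;P_{xx}\ne\pi_x}\Pr(F_x\le1)+O(1/n).\tag{1}$$
They estimate the tail term with concentration inequalities. This brings in further parameters of the chain and gives rates no faster than $n^{-1/2}$. In later work [7], the same authors obtained an MSE of order $1/(n\beta^5)$ for diagonalizable rank-2 chains, and a minimax lower bound of order $1/(n\beta)$.

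Another line of work changes the estimator by leaving out a window of samples. Pananjady, Muthukumar and Thangaraj [8] obtained an MSE of order $t_{\rm mix}/n$ in this way, up to a logarithm, where $t_{\rm mix}$ is the mixing time. Skorski [9] removed the logarithm and proved $\operatorname{Var}(M_0)\le Ct_{\rm mix}/n$. Related functionals are treated in [10]. These guarantees use a bound on $t_{\rm mix}$ to choose the window. They do not bound the bias of $G_0$, which can be of constant order even when $t_{\rm mix}$ is bounded.

Our analysis builds on two classical ideas. The hitting time of a rare state is nearly exponential [11]–[13], and the number of visits to such a state is nearly compound Poisson [14]. These ideas suggest formula (7) below. Our contribution is an error bound that can be summed over an arbitrarily large alphabet and, for low-rank chains, is of smaller order than the worst-case bias.

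Let $P$ have rank $r\ge2$. After $K-r$ zeros are discarded, its eigenvalues, with algebraic multiplicity, are $\lambda_1=1,\lambda_2,\ldots,\lambda_r$. They may be complex or zero. Define
$$\beta\triangleq\min_{2\le i\le r}|1-\lambda_i|,\qquad \kappa\triangleq\sum_{i=2}^r\frac1{1-\lambda_i},\qquad t\triangleq1+\kappa+\frac1\beta .\tag{2}$$
In rank 2, $\beta$ is the spectral gap of [6] and $\kappa=1/\beta$. In general, $\kappa$ is Kemeny's constant with the contribution of the discarded zeros removed. It is real, and each summand has real part at least $1/2$. Hence
$$(r-1)/2\le\kappa\le(r-1)/\beta,\qquad t\le2r/\beta .$$
If the spectrum is real, then $t\le4\kappa$.

We do not assume that $P$ is reversible, aperiodic or diagonalizable. Irreducibility loses nothing when the eigenvalue 1 is simple. In that case we restrict $P$ to the support of $\pi$, which replaces $\lambda_2,\ldots,\lambda_r$ by a sublist.

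## III. RESULTS

Our main theorem bounds the bias using the eigenvalues alone.

**Theorem 1.** *For every stationary irreducible chain of rank $r\ge2$ and every $n\ge1$,*
$$|b_n|\le\frac{Ct}{n}.\tag{3}$$
*More precisely, for $n\ge2$,*
$$-\frac{2\kappa-r+1}{e(n-1)}-C\omega(t/n)\;\le\; b_n\;\le\;\frac{3r-1}{2e(n-1)}+C\omega(t/n).\tag{4}$$

For $r=2$, (3) reads $|b_n|\le C/(n\beta)$. Since $\delta>1/n$, this is at most a constant times the first term of (1), for every admissible $\delta$. Inequality (4) also gives the direction of the error: to first order, a small gap can only make $G_0$ too small.

The next theorem shows that the coefficient $2/e$ of $\kappa$ is attained for every positive spectrum.

**Theorem 2.** *Let $1>\lambda_2\ge\cdots\ge\lambda_r>0$ and $n\ge\kappa$. There is a symmetric irreducible t.p.m. of rank $r$, with nonzero eigenvalues $1,\lambda_2,\ldots,\lambda_r$, for which*
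$$b_n=-\frac{2\kappa-2r+1}{en}+O\big(\omega(\kappa/n)\big).\tag{5}$$

Take $\lambda_2=\cdots=\lambda_r=1-\beta$ and compare with (4). Over irreducible chains of rank $r$ and gap at least $\beta$, we obtain
$$\sup|b_n|=\Big(\frac2e+o(1)\Big)\frac{r-1}{n\beta}\qquad\text{as }\beta\to0,\ \frac r{n\beta}\to0 .\tag{6}$$
The rank may grow with $n$ in (6).

Both theorems come from an approximation that needs no assumption on the rank. Let $\alpha_x\triangleq\pi_x/Z_{xx}$, which lies in $(0,1]$ by Lemma 7 below, and define
$$B_n\triangleq\sum_x\pi_x\left[\frac{(1-\alpha_x)^{n-1}}{Z_{xx}^2}-(1-\alpha_x)^n\right].\tag{7}$$
The error is measured by
$$D\triangleq\sum_x|Y_{xx}|,\qquad S\triangleq\|Y\|_{\rm HS},\qquad W\triangleq\sum_{x,y}\pi_x|Y_{xy}|,\qquad\Lambda\triangleq1+D+S.$$
Since $S^2=\sum_{x,y}\pi_xY_{xy}^2/\pi_y$, the Cauchy-Schwarz inequality gives $W\le S$.

**Theorem 3.** *For every stationary irreducible chain, every $n\ge1$ and every $L\ge6$,*
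$$|b_n-B_n|\le6e^{-L/12}+\min\left\{\frac{32L^2(D+2S^2)}{n^2},\ \frac{8LW}{n}\right\}.\tag{8}$$
*Consequently,*
$$|b_n-B_n|\le C\omega(\Lambda/n)\qquad\text{and}\qquad|b_n|\le C\Lambda/n.\tag{9}$$

For the MSE we need one more parameter, $V\triangleq\|Y\|_{\rm HS}^2-\|TY\|_{\rm HS}^2\ge0$.

**Theorem 4.** *For every stationary irreducible chain and every $n\ge1$, the MSE is at most $C(\Lambda+V)/n$. In particular, for a chain of rank $r\ge2$,*
$$E[(G_0-M_0)^2]\le Ct/n .$$

For $r=2$ the bound is $C/(n\beta)$. Thus the GT estimator, which uses no knowledge of $\beta$, attains the order of the minimax lower bound of [7]. We do not claim that this MSE bound is optimal when $r$ grows.

The following two corollaries apply to t.p.m.s of full rank as well. The first uses the weighted norm $\lambda_\pi\triangleq\|T\|$ of [6]. In place of the rank, it uses the trace of $P$ and
$$\chi^2\triangleq\|T\|_{\rm HS}^2=\sum_{x,y}\frac{\pi_xP_{xy}^2}{\pi_y}-1.$$

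**Corollary 5.** *If $\lambda_\pi<1$, then $|b_n|$ and the MSE are both at most*
$$\frac Cn\left(1+\operatorname{tr}P+\frac{\chi^2}{1-\lambda_\pi}\right).$$

For instance, if $P_{xy}\le c\,\pi_y$ for all $x,y$, then $\operatorname{tr}P\le c$ and $\chi^2\le c-1$. The bound is then $Cc/(n(1-\lambda_\pi))$ for every alphabet size.

For an aperiodic chain, let $t_{\rm mix}$ be the least $k\ge1$ such that every row of $P^k$ is within total variation distance $1/4$ of $\pi$.

**Corollary 6.** *If $\rho=t_{\rm mix}/n\le1$, then*
$$|b_n-B_n|\le C\rho\ln(e+1/\rho),\qquad E[(G_0-M_0-B_n)^2]\le C\rho .$$
*Hence, along any sequence of chains with $t_{\rm mix}=o(n)$, the MSE of $G_0$ tends to zero if and only if $B_n\to0$.*

We now apply these results to the kinds of chains discussed in [6].

**IID chains:** Here $Y=0$. Letting $L\to\infty$ in (8) gives the exact bias $\sum_x\pi_x^2(1-\pi_x)^{n-1}$.

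**Weakly connected rank-2 chains:** The three families in [6] have $K=n$ and $\beta$ of order $n^{a-1}$, where $n^a$ is the order of the number of connecting states. The corollaries of [6] require $a>3/4$ or $a>2/3$, as well as conditions on other parameters. Theorems 1 and 4 bound the bias and the MSE by a constant times $n^{-a}$, for all three families and every $a\in(0,1]$.

**Periodic chains:** The period-$r$ example of [6] has $b_n=\frac rn(1-\frac rn)^{n/r-1}$. Its nonzero eigenvalues are the $r$-th roots of unity, so $\kappa=(r-1)/2$ and $\beta=2\sin(\pi/r)$. Thus (3) gives the correct order $r/n$. The example also shows that the leading term of the upper bound in (4) has the correct order.

**Sticky chains:** Let $P=(1-\eta)I+\eta\Pi$, with $\eta\in(0,1)$ fixed and $\pi$ uniform on $n$ states. Then $Z_{xx}\to1/\eta$, and Corollary 6 gives $b_n\to-(1-\eta^2)e^{-\eta}$.

## IV. PROOFS

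We use the following elementary facts throughout. We have $\Pi Y=0$ and $T^k=P^k-\Pi$ for $k\ge1$. Since $T=P(I-\Pi)$ is a product of contractions, $\|T\|\le1$. For $0\le j\le m$,
$$\sum_{k=j+1}^mT^k=Y(T^j-T^m).\tag{10}$$
The functions $\mathbf e_x=\mathbf 1_{\{x\}}/\sqrt{\pi_x}$ form an orthonormal basis, and $N_{xx}=\langle\mathbf e_x,N\mathbf e_x\rangle$ for any matrix $N$. Put
$$s_x^2\triangleq\|Y\mathbf e_x\|^2+\|Y^*\mathbf e_x\|^2,\qquad h_x\triangleq|Y_{xx}|+s_x^2,\qquad w_x\triangleq\sum_y\pi_y|Y_{yx}|.$$
Then
$$\sum_xs_x^2=2S^2,\qquad\sum_xh_x=D+2S^2\le2\Lambda^2,\qquad\sum_xw_x=W.\tag{11}$$
Finally, let $D_\pm\triangleq\sum_x\max\{\pm Y_{xx},0\}$.

### A. Theorem 3

The main step is an estimate for a single state.

**Lemma 7.** *Fix $x$, and write $p=\pi_x$, $d=Z_{xx}$, $\alpha=\alpha_x$, $h=h_x$ and $w=w_x$. Then:*

1. $d\ge1/2$ *and* $0<\alpha\le1$.
2. $p\,|\Pr(F_x=0)-(1-\alpha)^n|\le\min\{18\alpha^2h,\ 2\alpha w\}$.
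3. $|\Pr(F_x=1)-npd^{-2}(1-\alpha)^{n-1}|\le24\min\{\alpha h,\ w\}$.
4. *For $n\ge6$,* $\ p\Pr(F_x\le1)\le2pe^{-\alpha n/12}+\min\{1152h/n^2,\ 48w/n\}$.

*Proof.* See Section V-A.

State $x$ contributes $\frac1n\Pr(F_x=1)-\pi_x\Pr(F_x=0)$ to $b_n$. Let $\varepsilon_x$ be the absolute difference between this and the corresponding term of (7).

If $\alpha_x\le L/n$, Parts 2 and 3 give
$$\varepsilon_x\le\min\{(18L^2+24L)h_x/n^2,\ (2L+24)w_x/n\}.$$

If $\alpha_x>L/n$, Part 1 gives $n>6$ and $\pi_x>3/n$. The contribution of $x$ to $b_n$ is then at most $\pi_x\Pr(F_x\le1)$ in absolute value. Its contribution to $B_n$ is at most $4\pi_x(1-\alpha_x)^{n-1}\le4\pi_xe^{-L/12}$ in absolute value. By Part 4,
$$\varepsilon_x\le6\pi_xe^{-L/12}+\min\{1152h_x/n^2,\ 48w_x/n\}.$$

Since $L\ge6$, in both cases
$$\varepsilon_x\le6\pi_xe^{-L/12}+\min\{32L^2h_x/n^2,\ 8Lw_x/n\}.$$
Summing over $x$ and using (11) proves (8). The choice $L=24\ln(e+n/\Lambda)$ gives the first bound in (9).

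For the second bound, use $\pi_x=\alpha_xZ_{xx}$ and $Z_{xx}=1+Y_{xx}$ to rewrite (7) as
$$B_n=\sum_x\alpha_x(1-\alpha_x)^{n-1}\left[\pi_x-Y_{xx}\Big(1+\frac1{Z_{xx}}\Big)\right].\tag{12}$$
For $n\ge2$ we have $\alpha_x(1-\alpha_x)^{n-1}\le1/(e(n-1))$. The positive factor $1+1/Z_{xx}$ is always at most 3, and it is at most 2 when $Y_{xx}\ge0$. Therefore
$$-\frac{2D_+}{e(n-1)}\le B_n\le\frac{1+3D_-}{e(n-1)}.\tag{13}$$
With the first bound in (9), this gives $|b_n|\le C\Lambda/n$ for $n\ge2\Lambda$. For smaller $n$, use $|b_n|\le1$. ∎

### B. Theorem 1

The parameters of Theorems 3 and 4 are controlled by the spectrum, however badly conditioned the eigenvectors are.

**Lemma 8.** *For an irreducible t.p.m. of rank $r\ge2$,*
$$D_-\le\frac{r-1}2,\qquad D_+\le\kappa-\frac{r-1}2,\qquad V\le2\kappa,\qquad S\le6\Big(\kappa+\frac1\beta\Big).$$

*Proof.* See Section V-B.

The lemma gives $\Lambda\le7t$, so (3) follows from (9). Substituting the bounds on $D_\pm$ into (13) and using the first bound in (9) gives (4). ∎

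### C. Theorem 2

Let $2^k$ be the least power of two that is at least $r$. Let $K$ be the least multiple of $2^k$ that is at least $n$. Since $\kappa>r-1\ge r/2$, we have $n\le K\le n+4\kappa$.

Start from the partition of $\mathcal X$ with one cell, and halve a largest cell $r-1$ times. The $j$-th partition has $j$ cells, each with at least $K/(2j)$ states. Let $\Pi_j$ be the matrix that averages uniformly over these cells. With $\lambda_{r+1}=0$, set
$$P=\sum_{j=1}^r(\lambda_j-\lambda_{j+1})\Pi_j=\Pi_1+\sum_{j=2}^r\lambda_j(\Pi_j-\Pi_{j-1}).$$
The first expression shows that $P$ is symmetric and stochastic with positive entries. Hence $\pi$ is uniform and $\Pi=\Pi_1$. The matrices $\Pi_1$ and $\Pi_j-\Pi_{j-1}$ are mutually orthogonal rank-1 projections, so $P$ has the required rank and spectrum.

Put $\eta_j=\lambda_j/(1-\lambda_j)$ for $2\le j\le r+1$. This sequence is nonincreasing, and
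$$Y=\sum_{j=2}^r(\eta_j-\eta_{j+1})(\Pi_j-\Pi_1),\qquad\operatorname{tr}Y=\sum_{j=2}^r(j-1)(\eta_j-\eta_{j+1})=\kappa-r+1.$$
For $j\ge2$ we have $0\le(\Pi_j-\Pi_1)_{xx}\le(2j-1)/K\le3(j-1)/K$. It follows that $0\le Y_{xx}\le3\kappa/K$.

Let $\rho=\kappa/n$, which lies in $[1/n,1]$. Then $1/\alpha_x=K(1+Y_{xx})$ lies in $[n,n(1+7\rho)]$. Uniformly in $x$,
$$\alpha_x(1-\alpha_x)^{n-1}=\frac{1+O(\rho)}{en},\qquad1+\frac1{Z_{xx}}=2+O(\rho).$$
Now (12) gives $B_n=(1-2\operatorname{tr}Y)/(en)+O(\rho^2)$. Since $\Lambda\le7t\le28\kappa$, (5) follows from (9). ∎

### D. Theorem 4

**Lemma 9.** *For every stationary irreducible chain,*

1. $\operatorname{Var}(G_0)\le4\Lambda^2/n^2+8(1+V)/n$,
2. $\operatorname{Var}(M_0)\le C\Lambda/n$.

*Proof.* See Section V-C.

The MSE is at most 1, so we may assume $n\ge\Lambda$. It is also at most $b_n^2+2\operatorname{Var}(G_0)+2\operatorname{Var}(M_0)$. The first claim follows from (9) and Lemma 9. The second then follows from Lemma 8. ∎

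### E. Corollaries 5 and 6

*1) Proof of Corollary 5:* Let $\tau=1/(1-\lambda_\pi)$, so that $\|Z\|\le\tau$. We have $Y=T+TZT$ and $|(TZT)_{xx}|\le\tau\|T^*\mathbf e_x\|\,\|T\mathbf e_x\|$. Hence
$$D\le1+\operatorname{tr}P+\tau\chi^2,\qquad S\le\chi+\tau\chi^2\le1+2\tau\chi^2.$$
Since $TY=Y-T$ and $\|Y\|_{\rm HS}\le\tau\chi$, we also have
$$V=2\operatorname{tr}(T^*Y)-\chi^2\le2\tau\chi^2.$$
Apply (9) and Theorem 4. ∎

*2) Proof of Corollary 6:* Every row of $P^k$ is within total variation distance $2^{-\lfloor k/t_{\rm mix}\rfloor}$ of $\pi$ [15, Ch. 4]. As $Y=\sum_{k\ge1}(P^k-\Pi)$, this gives $W\le4t_{\rm mix}$. The first claim follows from (8) with $L=12\ln(e+1/\rho)$.

For the second claim we use two known results on stationary chains.

- Skorski [9, Corollary 1] proved that $\operatorname{Var}(M_0)\le Ct_{\rm mix}/n$.
- Paulin's bounded differences inequality [16] implies that $\operatorname{Var}f(X^n)\le Cc^2nt_{\rm mix}$ whenever changing one coordinate changes $f$ by at most $c$.

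The latter applies to $G_0$ with $c=2/n$. Thus
$$E[(G_0-M_0-B_n)^2]=\operatorname{Var}(G_0-M_0)+(b_n-B_n)^2\le C\rho.$$
The last assertion follows from the triangle inequality in $L_2$. ∎

## V. PROOFS OF LEMMAS

### A. Lemma 7

For a power series, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the norms of its coefficient sequence. We repeatedly use $\|fg\|_\infty\le\|f\|_\infty\|g\|_1$.

*1) Renewal identities:* For $k\ge0$, let
$$q_k=\Pr(X_1,\ldots,X_k\ne x),\qquad a_k=\Pr(X_1,\ldots,X_k\ne x\mid X_0=x),\qquad u_k=(P^k)_{xx}.$$
Denote their generating functions by $Q(z)$, $A(z)$ and $U(z)$. Both $q_k$ and $a_k$ are nonincreasing, start at 1 and tend to 0.

The following identities are standard in renewal theory [17]. Stationarity gives $q_k-q_{k+1}=pa_k$. Splitting at the last visit to $x$ gives $\sum_{j\le k}u_ja_{k-j}=1$. Thus
$$(1-z)Q=1-pzA,\qquad(1-z)UA=1.\tag{14}$$
Also $\|A\|_1=1/p$ and $\|(1-z)A\|_1=2$. Splitting at the only visit to $x$ gives
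$$\Pr(F_x=1)=p\sum_{i=1}^na_{i-1}a_{n-i}=p\,[z^{n-1}]A^2.\tag{15}$$

*2) The remainder series:* Let $g_k=(T^kY)_{xx}$, $\psi_m=\sum_{k=0}^mg_k$ and $\Psi(z)=\sum_m\psi_mz^m$. We claim that
$$\|\Psi\|_\infty\le h,\qquad\|(1-z)\Psi A\|_\infty\le\min\{2h,\ w/p\}.\tag{16}$$
By (10),
$$\psi_m=Y_{xx}+\langle Y^*\mathbf e_x,(I-T^m)Y\mathbf e_x\rangle.$$
The inner product is at most $2\|Y^*\mathbf e_x\|\,\|Y\mathbf e_x\|\le s_x^2$ in absolute value. This proves the first bound in (16), and the bound $2h$ follows from $\|(1-z)A\|_1=2$.

For the bound $w/p$, let $f(y)=Y_{yx}$, so that $g_k=(P^kf)(x)$. Splitting at the first visit to $x$,
$$p\,[z^m](1-z)\Psi A=\sum_{j=0}^m(q_j-q_{j+1})(P^{m-j}f)(x)=E\big[f(X_{m+1})\,I(x\text{ occurs in }X^{m+1})\big].$$
The absolute value is at most $E|f(X_{m+1})|=w$, which proves (16).

Next, $\sum_{j=0}^kP^j=k\Pi+Z-T^kY$, so
$$\sum_{j=0}^ku_j=kp+d-g_k.\tag{17}$$
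Equivalently, $U=pz/(1-z)+d-(1-z)^2\Psi$. Multiplying by $A$ and using (14), we obtain
$$Q=dA-(1-z)^2\Psi A.\tag{18}$$

*3) Part 1:* Let $z\uparrow1$ in (18). The last term vanishes by (16), and we recover the classical formula $\sum_kq_k=d/p$. Since $q_0=1$, this gives $0<\alpha\le1$. The union bound gives $q_k\ge1-kp$, so
$$\frac dp=\sum_kq_k\ge\int_0^{1/p}(1-sp)\,ds=\frac1{2p}.$$
Hence $d\ge1/2$.

*4) Comparison with a geometric sequence:* Let $\Gamma(z)=1/(1-(1-\alpha)z)$. Then $\|\alpha\Gamma\|_1=1$, and $(1-z)\Gamma=1-\alpha z\Gamma$ has $\|(1-z)\Gamma\|_1=2$. Multiply (18) by $\alpha z$ and substitute $pzA=1-(1-z)Q$. The result is $Q/\Gamma=1-\alpha z(1-z)^2\Psi A$, that is,
$$Q-\Gamma=-\alpha z\Gamma\,(1-z)^2\Psi A.\tag{19}$$
Substituting this back into (18) gives
$$dA-\Gamma=(1-z)^3\Gamma\Psi A.\tag{20}$$

*5) Part 3:* By (20),
$$d^2A^2-\Gamma^2=\big[(1-z)\Psi A\big]\,\big[(1-z)\Gamma\big]\,\big[(1-z)(dA+\Gamma)\big].$$
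The last two factors have $\|\cdot\|_1$ at most $2$ and $2d+2\le6d$, respectively. By (16), every coefficient of the product is at most $12d\min\{2h,w/p\}$ in absolute value. Multiply by $p/d^2$, and use (15), $d\ge1/2$ and $[z^{n-1}]\Gamma^2=n(1-\alpha)^{n-1}$.

*6) Part 2:* The bound $2\alpha w$ is immediate from (16), (19) and $\|(1-z)\Gamma\|_1=2$. For the other bound, the same argument would lose a factor of order $d$. We recover it by averaging over a short window.

Let $J_m=(1+z+\cdots+z^{m-1})/m$ and $\ell=\max\{1,\lceil2h/d\rceil\}$. By (17), $\sum_{j<\ell}u_j\ge d-g_k$ for every $k<\ell$. Averaging over these $k$ gives
$$\sum_{j<\ell}u_j\ge d-\psi_{\ell-1}/\ell\ge d/2.$$
All coefficients of $UA$ equal 1, so
$$\Big(\sum_{j<\ell}u_j\Big)\Big(\sum_{k<\ell}a_k\Big)\le2\ell.$$
This is a standard bound on the renewal function (cf. [18]). Since $a_k$ is nonincreasing, it follows that
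$$\|(1-z)AJ_\ell\|_1=\frac{\|(1-z^\ell)A\|_1}\ell=\frac2\ell\sum_{k<\ell}a_k\le\frac8d.$$
By (16) and (19), $\|(Q-\Gamma)J_\ell\|_\infty\le16\alpha h/d$. In other words, the averages of $q_k$ and of $(1-\alpha)^k$ over any $\ell$ consecutive nonnegative indices differ by at most $16\alpha h/d$.

Across such a window, $(1-\alpha)^k$ varies by at most $\alpha(\ell-1)\le2\alpha h/d$. Since $q_k$ is nonincreasing, the window starting at $n$ gives
$$q_n\ge(1-\alpha)^n-18\alpha h/d.$$
If $n\ge\ell-1$, the window ending at $n$ gives $q_n\le(1-\alpha)^n+18\alpha h/d$. If $n<\ell-1$, this upper bound follows from $q_n\le1\le(1-\alpha)^n+\alpha n$. Multiplying by $p=\alpha d$ completes the proof of Part 2.

*7) Part 4:* Let $m=\lfloor n/6\rfloor\ge n/12$. Since $\|(1-z)J_m\|_1=2/m$, (16) and (19) give
$$p\,\|(Q-\Gamma)J_m^2\|_\infty\le\min\{4h/m^2,\ 2w/m\}.$$
The coefficient of $z^{3m}$ in $(Q-\Gamma)J_m^2$ is a weighted average of $q_k-(1-\alpha)^k$ over $m+2\le k\le3m$. By monotonicity,
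$$pq_{3m}\le pe^{-\alpha m}+\min\{4h/m^2,\ 2w/m\}.$$
If $F_x\le1$, then $x$ is absent from at least one of the first two blocks of $3m$ samples. Hence $\Pr(F_x\le1)\le2q_{3m}$, and Part 4 follows. ∎

### B. Lemma 8

The range of $P$ is the direct sum of the constants and the range of $T$. So $T$ and $Y$ have rank $r-1$. Put $\mu_i=1/(1-\lambda_i)$ for $2\le i\le r$. The eigenvalues of $Y$ are the numbers $\lambda_i\mu_i=\mu_i-1$, together with zeros. Therefore
$$\operatorname{tr}Y=\kappa-(r-1),\qquad|\operatorname{tr}Y^2|\le\sum_{i=2}^r|\mu_i|^2.\tag{21}$$

*1) Bounds on $D_\pm$ and $V$:* Let $R=(Y+Y^*)/2$, and let $R=R_+-R_-$ be its decomposition into positive and negative parts. Since $\|T\|\le1$, the operator
$$I+2R=Z+Z^*-I=Z^*(I-T^*T)Z\tag{22}$$
is positive semidefinite. Every eigenvalue of $R$ is therefore at least $-1/2$.

The form $\langle f,Rf\rangle=\langle f,Yf\rangle$ vanishes on $\ker Y$, which has codimension $r-1$. So $R$ has at most $r-1$ negative eigenvalues. With (21), this gives
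$$\operatorname{tr}R_-\le\frac{r-1}2,\qquad\operatorname{tr}R_+\le\kappa-\frac{r-1}2.\tag{23}$$
As $Y_{xx}=\langle\mathbf e_x,R\mathbf e_x\rangle$, we have $D_\pm\le\operatorname{tr}R_\pm$. By (22) and (23),
$$V=\operatorname{tr}\big(Y^*(I-T^*T)Y\big)=\operatorname{tr}\big(T^*(I+2R)T\big)\le(r-1)+2\operatorname{tr}R_+\le2\kappa.$$

*2) Bound on $S$:* By (23), $\operatorname{tr}R^2\le(\operatorname{tr}R_++\operatorname{tr}R_-)^2\le\kappa^2$. Hence
$$S^2=2\operatorname{tr}R^2-\operatorname{tr}Y^2\le2\kappa^2+\sum_{i=2}^r|\mu_i|^2.\tag{24}$$
To bound the last sum, we use the nonnegativity of the entries of $P$. Let $s=\beta/4$ and $\nu_i=1/(1+s-\lambda_i)$. Then
$$\frac1{s^2}+\sum_{i=2}^r\nu_i^2=\frac r{(1+s)^2}+\sum_{k\ge1}\frac{(k+1)\operatorname{tr}P^k}{(1+s)^{k+2}}\ge0.$$
Since $\operatorname{Re}(\nu^2)=2(\operatorname{Re}\nu)^2-|\nu|^2$, it follows that
$$\sum_{i=2}^r|\nu_i|^2\le\frac{16}{\beta^2}+2\sum_{i=2}^r(\operatorname{Re}\nu_i)^2.\tag{25}$$
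For $i\ge2$ we have $\operatorname{Re}(1-\lambda_i)\ge0$ and $|1-\lambda_i|\ge4s$. These give $|\nu_i|\le|\mu_i|\le\frac54|\nu_i|$ and
$$0\le\operatorname{Re}\nu_i=\big(s+\operatorname{Re}(1-\lambda_i)\big)|\nu_i|^2\le\tfrac14|\nu_i|+\operatorname{Re}\mu_i.$$
The numbers $\operatorname{Re}\mu_i$ are positive and sum to $\kappa$. So the last term of (25) is at most $\frac14\sum_{i\ge2}|\nu_i|^2+4\kappa^2$. Rearranging,
$$\sum_{i=2}^r|\mu_i|^2\le\frac{25}{16}\cdot\frac43\Big(\frac{16}{\beta^2}+4\kappa^2\Big)\le\frac{34}{\beta^2}+9\kappa^2.$$
By (24), $S^2\le11\kappa^2+34/\beta^2\le36(\kappa+1/\beta)^2$. ∎

### C. Lemma 9

*1) Part 1:* We use the standard combination of a martingale with the Poisson equation. The variance of $\phi_1$ is the sum of the variances of the increments of its Doob martingale.

Fix $i$ and the values $x^{i-1}$ of the first $i-1$ samples. Let $X_0',X_1',\ldots$ be a chain with t.p.m. $P$ started at $y$, and define
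$$f(y)=E\,\phi_1(x^{i-1},X_0',\ldots,X_{n-i}').$$
Then $E[\phi_1\mid X^i]=f(X_i)$ on the event $X^{i-1}=x^{i-1}$, and
$$(Pf)(y)=E\,\phi_1(x^{i-1},X_1',\ldots,X_{n-i+1}').$$
Inserting or deleting one symbol changes $\phi_1$ by at most 1. So $g=f-Pf$ satisfies $|g|\le2$. Moreover, $f$ differs from $Zg=g+Yg$ by a constant.

For $i=1$, the increment has variance at most $\|Zg\|^2\le4(1+S)^2\le4\Lambda^2$.

For $i\ge2$, let $\operatorname{Var}_y$ denote variance under row $y$ of $P$, and put $v(y)=\sum_x\operatorname{Var}_y(Y\mathbf e_x)$. Expanding $g$ in the basis $(\mathbf e_x)$ and applying the Cauchy-Schwarz inequality gives
$$\operatorname{Var}_y(Yg)\le\|g\|^2v(y)\le4v(y).$$
The conditional variance of the $i$-th increment is thus at most $8+8v(X_{i-1})$. Although $g$ depends on the past, the function $v$ does not, and
$$E\,v(X_{i-1})=\sum_x\big(\|Y\mathbf e_x\|^2-\|PY\mathbf e_x\|^2\big)=V.$$
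Summing over $i$ and dividing by $n^2$ proves Part 1.

*2) Part 2:* We compare the first two moments with those of an iid sample, using the following lemma.

**Lemma 10.** *Let $\mathcal U\subseteq\mathcal X$ be nonempty, $p=\pi(\mathcal U)$ and $\sigma=\sum_{x\in\mathcal U}\sqrt{\pi_x}\,s_x$. Then*
$$|\Pr(X_1,\ldots,X_n\notin\mathcal U)-(1-p)^n|\le4\sigma^2+\frac4{np}\sum_{x,y\in\mathcal U}|Y_{xy}|.$$

*Proof.* See the Appendix.

We may assume $\rho=\Lambda/n\le1$. Let $L=24\ln(e+1/\rho)$ and $\mathcal A=\{x:\pi_x\le2L/n\}$. Write $M_0=M'+M''$, where $M'$ is the missing mass in $\mathcal A$ and $M''$ is the rest.

If $x\notin\mathcal A$, then $n>2L>6$, so Part 4 of Lemma 7 applies. There are two cases for its exponential term.

- If $Z_{xx}\le2$, then $\alpha_x>L/n$, so $\pi_xe^{-\alpha_xn/12}\le\pi_x\rho^2$.
- If $Z_{xx}>2$, then $\pi_x\le2Y_{xx}\alpha_x$, so $\pi_xe^{-\alpha_xn/12}\le CY_{xx}/n$.

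Summing over $x\notin\mathcal A$ and using (11),
$$\operatorname{Var}(M'')\le EM''\le C(\rho^2+D/n)\le C\rho.$$

Let $\widetilde M$ be the missing mass in $\mathcal A$ of $n$ iid samples from $\pi$. Its summands have nonpositive covariances, so
$$\operatorname{Var}(\widetilde M)\le\sum_x\pi_x^2(1-\pi_x)^n\le1/n.$$
By (11),
$$\Sigma\triangleq\sum_{x\in\mathcal A}\pi_x^2s_x^2\le8L^2\rho^2\le C\rho.$$
Apply Lemma 10 to $\{x\}$ with weight $\pi_x$, and to $\{x,y\}$ with weight $\pi_x\pi_y$, for $x,y\in\mathcal A$. Since $\pi_x\pi_y/\pi(\{x,y\})\le\min\{\pi_x,\pi_y\}$, also when $x=y$, we obtain
$$|EM'-E\widetilde M|\le4\Sigma+\frac{4D}n,\qquad|E[M'^2]-E[\widetilde M^2]|\le16\Sigma+\frac{8(D+W)}n.$$
Both right-hand sides are at most $C\rho$. As $M'$ and $\widetilde M$ lie in $[0,1]$, we get $\operatorname{Var}(M')\le1/n+C\rho$. Hence $\operatorname{Var}(M_0)\le2\operatorname{Var}(M')+2\operatorname{Var}(M'')\le C\rho$. ∎

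## APPENDIX

### A. Proof of Lemma 10

The case $n=1$ is trivial, so let $n\ge2$. Let $I_k=I(X_k\in\mathcal U)$ and $N_j^k=\prod_{i=j}^k(1-I_i)$, with empty products equal to 1. Put $q_m=EN_1^m$ and $f=Y\mathbf 1_{\mathcal U}$. Then
$$\Pi f=0,\qquad\|f\|\le\sigma,\qquad P\mathbf 1_{\mathcal U}=p+f-Pf.$$
For $m\ge1$, the Markov property and stationarity give
$$\begin{aligned}q_{m+1}-(1-p)q_m&=E\big[N_1^m\,(f(X_{m+1})-f(X_m))\big]\\&=E\big[f(X_m)(N_0^{m-1}-N_1^m)\big]=c_m-c_m',\end{aligned}$$
where
$$c_m=E[f(X_m)I_mN_1^{m-1}],\qquad c_m'=E[f(X_m)I_0N_1^{m-1}].$$
Since $q_1=1-p$,
$$q_n-(1-p)^n=\sum_{m=1}^{n-1}(1-p)^{n-1-m}(c_m-c_m').\tag{26}$$

*1) The terms $c_m$:* We have
$$|c_m|\le\sum_{x\in\mathcal U}|f(x)|\Pr(X_1,\ldots,X_{m-1}\ne x,\ X_m=x).$$
By Section V-A, the probabilities on the right, indexed by $m-1$, form a nonincreasing probability sequence on $\{0,1,\ldots\}$. So does $p(1-p)^j$.

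The $j$-th term of any such sequence is at most $1/(j+1)$. In the convolution of two of them at index $k$, one of the two indices is at least $k/2$, so the convolution is at most $4/(k+2)$. Taking $k=n-2$ gives
$$\sum_{m=1}^{n-1}(1-p)^{n-1-m}|c_m|\le\frac4{np}\sum_{x\in\mathcal U}|f(x)|\le\frac4{np}\sum_{x,y\in\mathcal U}|Y_{xy}|.\tag{27}$$

*2) The terms $c_m'$:* Fix $k\ge1$. We expand $E[f(X_k)(1-N_0^{k-1})]$ in two ways: by the last visit to $\mathcal U$ before time $k$, and by the first. This gives
$$\sum_{m=1}^kc_m'=E[f(X_k)(1-N_0^{k-1})]=\sum_{x\in\mathcal U}\sum_{j=0}^{k-1}\xi_j(x)\,(T^{k-j}f)(x),$$
where $\xi_j(x)=E[N_0^{j-1}I(X_j=x)]$. By stationarity, $\xi_j(x)$ is nonincreasing in $j$, and $\xi_0(x)=\pi_x$.

By (10), the sum of $(T^if)(x)$ over any interval of positive indices $i$ equals $(Yg)(x)$ for some $g$ with $\|g\|\le2\sigma$. Moreover,
$$|(Yg)(x)|=\frac{|\langle Y^*\mathbf e_x,g\rangle|}{\sqrt{\pi_x}}\le\frac{2\sigma s_x}{\sqrt{\pi_x}}.$$
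Summation by parts in $j$ now gives
$$\Big|\sum_{m=1}^kc_m'\Big|\le\sum_{x\in\mathcal U}\pi_x\cdot\frac{2\sigma s_x}{\sqrt{\pi_x}}=2\sigma^2.$$
The sum of $c_m'$ over any interval is therefore at most $4\sigma^2$ in absolute value. The weights in (26) are nondecreasing in $m$ and lie in $[0,1]$. A second summation by parts bounds the total contribution of the $c_m'$ to (26) by $4\sigma^2$. Together with (27), this proves the lemma. ∎

## REFERENCES

[1] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, pp. 237–264, 1953.

[2] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Springer, 1976.

[3] D. A. McAllester and R. E. Schapire, "On the convergence rate of Good-Turing estimators," in *Proc. COLT*, 2000, pp. 1–6.

[4] N. Rajaraman, A. Thangaraj, and A. T. Suresh, "Minimax risk for missing mass estimation," in *Proc. IEEE ISIT*, 2017, pp. 3025–3029.

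[5] P. Chandra, A. Thangaraj, and N. Rajaraman, "Missing mass of Markov chains," in *Proc. IEEE ISIT*, 2020, pp. 1207–1212.

[6] P. Chandra, A. Thangaraj, and N. Rajaraman, "Missing mass of rank-2 Markov chains," arXiv:2102.01938, 2021.

[7] P. Chandra, A. Thangaraj, and N. Rajaraman, "How good is Good-Turing for Markov samples?" *Transactions on Machine Learning Research*, 2024.

[8] A. Pananjady, V. Muthukumar, and A. Thangaraj, "Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence," *J. Mach. Learn. Res.*, vol. 25, no. 312, pp. 1–43, 2024.

[9] M. Skorski, "Leave-window-out: Optimal variance and estimation rates for Markovian missing mass," arXiv:2612.00443, 2026.

[10] M. Nakul, V. Muthukumar, and A. Pananjady, "Next-token functional estimation," arXiv:2609.19529, 2026.

[11] D. J. Aldous, "Markov chains with almost exponential hitting times," *Stochastic Process. Appl.*, vol. 13, pp. 305–310, 1982.

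[12] D. J. Aldous and M. Brown, "Inequalities for rare events in time-reversible Markov chains I," in *Stochastic Inequalities*, IMS Lecture Notes–Monograph Series, vol. 22, 1992, pp. 1–16.

[13] N. Berestycki, J. Hermon, and L. Teyssier, "Stationary hitting times on vertex-transitive graphs," arXiv:2601.03864, 2026.

[14] T. Erhardsson, "Compound Poisson approximation for Markov chains using Stein's method," *Ann. Probab.*, vol. 27, no. 1, pp. 565–596, 1999.

[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[16] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, no. 79, pp. 1–32, 2015.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968, ch. XIII.

[18] K. B. Erickson, "The strong law of large numbers when the mean is undefined," *Trans. Amer. Math. Soc.*, vol. 185, pp. 371–381, 1973.
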